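# A Short Convergence Proof for a Mode-Insertion Algorithm, with One Exceptional Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of Axelsson, Wardi, Egerstedt, and Verriest that the optimality function tends to zero along their mode-insertion algorithm. For finitely many continuously differentiable modes of linear growth and a continuously differentiable running cost, we give a self-contained proof based on two short lemmas. It covers every infinite run, except those in which the Armijo constant is at least $1/2$ and positive insertion times accumulate at zero. In that case the theorem as printed is false, as we show by a scalar example that uses the freedom left in the choice of insertion times and of the inner solver. The exception disappears if the Armijo test uses the actual length of the inserted interval.

**Key Words.** Switched-mode systems, mode insertion, needle variations, sufficient descent.

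## 1. Introduction

A switched-mode system is steered by choosing which of finitely many vector fields acts at each time. Minimizing a cost over such schedules involves both the order of the modes and the switching times. Building on the sensitivity formulas of Ref. 2, Axelsson, Wardi, Egerstedt, and Verriest (Ref. 1) proposed to alternate between optimizing the switching times and inserting one new mode. Their main result, Theorem 4.1 of Ref. 1, asserts that the most negative insertion gradient tends to zero.

The difficulty is that the number of switching times grows without bound, so the estimates must not depend on it. Ref. 1 differentiates the cost at every point of a piecewise-linear search curve. It then compares the costates along the curve and tracks the blocks of switching times that merge on the way. This takes seven lemmas, in addition to the formulas of Ref. 2.

The later analyses known to us concern different algorithms. Ref. 3 develops a bilevel scheme for constrained problems with continuous inputs. Refs. 4-5 dispense with the timing optimization and assume twice continuously differentiable modes. Ref. 4 is the closest to our viewpoint. It measures a step by the total time over which the mode is changed, and it suggests that Ref. 1 needs the timing optimization because the insertion gradient is discontinuous in time.

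Our proof views a point of the search curve as a single needle variation of the current schedule, however many switching times the needle covers. Up to a uniformly small error, its effect on the cost is the integral of one scalar function. The Kuhn-Tucker condition removes the jumps of that function, and sufficient descent follows. The cost is never differentiated away from the start of the curve, only one costate appears, and no result of Refs. 1-2 is assumed.

Both ingredients are classical. The increment formula goes back to the work on the maximum principle (Refs. 6-7), and such formulas underlie the algorithms of Refs. 8-9. Continuity of the Hamiltonian is familiar from the hybrid maximum principle (Ref. 10), and Corollary 3.1(i) of Ref. 1 expresses it in coordinates. Our contribution is to show that these two facts suffice.

One correction is needed. The argument of Ref. 1 treats only inserted intervals that do not reach the ends of the time horizon, and this does lose generality. We prove convergence for the unmodified algorithm unless its Armijo constant satisfies $\alpha\ge 1/2$ *and* positive insertion times accumulate at zero. In that remaining case we disprove the printed statement, and we repair it by a small change in the Armijo test.

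Section 2 recalls the principle of sufficient descent, and Section 3 states the problem and the algorithm. Section 4 contains the proof, Section 5 gives the counterexample, and Section 6 concludes.

## 2. Framework for Convergence

Let $J$ be a real-valued function and $D$ a nonpositive function on the same set. We use the following standard principle (see Ref. 11).

**Definition 2.1.** A sequence $\{\xi_j\}$ has *sufficient descent* if $J(\xi_j)$ is nonincreasing and, for every $\delta>0$, there is $\eta>0$ such that $J(\xi_{j+1})\le J(\xi_j)-\eta$ whenever $D(\xi_j)<-\delta$.

**Proposition 2.1.** If $J$ is bounded below and $\{\xi_j\}$ has sufficient descent, then $D(\xi_j)\to0$.

**Proof.** The cost can drop by $\eta$ only finitely often. Hence, for each $\delta>0$, only finitely many $j$ satisfy $D(\xi_j)<-\delta$. □

## 3. Problem Formulation

Fix $T>0$, $x_0\in R^n$, a running cost $L:R^n\times[0,T]\to R$, and a finite set $\Phi$ of *modes* $f:R^n\to R^n$. A *schedule* $\xi=(\sigma,s)$ consists of a sequence of modes $\sigma=(f_1,\dots,f_{N+1})$ and a vector $s=(\tau_1,\dots,\tau_N)$ satisfying

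$$0=\tau_0\le\tau_1\le\dots\le\tau_N\le\tau_{N+1}=T. \tag{1}$$

Put $F(\cdot,\tau)=f_i$ for $\tau\in[\tau_{i-1},\tau_i)$, and extend $F$ to $\tau=T$ from the left. The state and the cost of $\xi$ are given by

$$\dot x=F(x,\tau),\qquad x(0)=x_0,\qquad J(\xi)=\int_0^T L(x,\tau)\,d\tau. \tag{2}$$

The hypotheses are those of Ref. 1, with the dependence of $L$ on time made explicit (see also Remark 4.1). A subscript $x$ denotes the derivative with respect to the state.

**Assumption 3.1.** Every $f\in\Phi$ is continuously differentiable and satisfies $\|f(x)\|\le K(\|x\|+1)$ for a constant $K$. The functions $L$ and $L_x$ are continuous.

Let $P_\sigma$ be the problem of minimizing $J(\sigma,s)$ over $s$ subject to Eq. (1). The constraints are linear, so a Kuhn-Tucker point is a point at which the one-sided derivative of $J$ in every feasible direction is nonnegative.

For an interval $I\subset[0,T]$ of length $|I|$, let $\xi[f,I]$ denote the *needle variation* that uses the mode $f$ on $I$ and agrees with $\xi$ elsewhere. Put

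$$I(t,\lambda)=[t-\lambda,t+\lambda)\cap[0,T].$$

The *insertion gradient* and the *optimality function* are

$$D_{f,t}(\xi)=\lim_{\lambda\downarrow0}\frac{J(\xi[f,I(t,\lambda)])-J(\xi)}{2\lambda},\qquad D(\xi)=\min_{(f,t)}D_{f,t}(\xi). \tag{3}$$

The limit exists by Lemma 4.1 below. The minimum ranges over the pairs $(f,t)\in\Phi\times[0,T]$ allowed by the sequencing constraints, if there are any. As in Ref. 1, reinserting the active mode is allowed, so $D(\xi)\le0$.

**Algorithm 3.1** (Ref. 1).

*Step 0.* Given $\sigma_0$, find a Kuhn-Tucker point $s_0$ of $P_{\sigma_0}$. Set $j=0$.

*Step 1.* Put $\xi_j=(\sigma_j,s_j)$. Stop if $D(\xi_j)=0$. Otherwise choose a pair $(g_j,t_j)$ attaining the minimum in Eq. (3).

*Step 2.* Form $\sigma_{j+1}$ by inserting $g_j$ at time $t_j$, with duration zero.

*Step 3.* Compute $s_{j+1}$ by Procedure 4.1 below, increase $j$ by one, and return to Step 1.

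## 4. Convergence Analysis

Step 3 begins with a search along the following curve $C(\lambda)$, $\lambda\ge0$, of switching-time vectors. The new mode starts at $a=\max\{t_j-\lambda,0\}$ and ends at $b=\min\{t_j+\lambda,T\}$. Each switching time $\tau_k$ preceding it becomes $\min\{\tau_k,a\}$, and each one following it becomes $\max\{\tau_k,b\}$.

Thus $g_j$ acts on $[a,b)$ and nothing changes elsewhere. The cost $h(\lambda)=J(\sigma_{j+1},C(\lambda))$ therefore satisfies

$$h(\lambda)=J(\xi_j[g_j,I(t_j,\lambda)]),\qquad h'(0^+)=2D(\xi_j), \tag{4}$$

where the second identity is just the definition in Eq. (3).

**Procedure 4.1** (Ref. 1).

*Parameters.* A constant $\alpha\in(0,1)$ and positive trial steps $\lambda(0),\lambda(1),\dots$ decreasing to zero, all independent of $j$.

*First Step.* Let $\bar\lambda$ be the largest trial step $\lambda$ that passes the Armijo test (Ref. 12)

$$h(\lambda)-h(0)\le\alpha\lambda h'(0^+)=2\alpha\lambda D(\xi_j). \tag{5}$$

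*Subsequent Steps.* Descend from $C(\bar\lambda)$, by any method, to a Kuhn-Tucker point $s_{j+1}$ of $P_{\sigma_{j+1}}$. Thus $J(\xi_{j+1})\le h(\bar\lambda)$.

We also consider the test

$$h(\lambda)-h(0)\le\alpha\,|I(t_j,\lambda)|\,D(\xi_j), \tag{6}$$

which measures the step in the manner of Ref. 4. It is identical to Eq. (5) whenever $[t_j-\lambda,t_j+\lambda]\subset[0,T]$. By Eq. (4), both tests are passed by all sufficiently small $\lambda$.

For a schedule $\xi$ with state $x$, define the costate by

$$\dot p=-F_x(x,\tau)^\top p-L_x(x,\tau)^\top,\qquad p(T)=0, \tag{7}$$

and put

$$H_f(\tau)=p(\tau)^\top f(x(\tau)),\qquad H(\tau)=p(\tau)^\top F(x(\tau),\tau).$$

By linear growth and Gronwall's inequality, the states of all schedules stay in one closed ball $B$. On $B\times[0,T]$, the functions $f$, $f_x$, $L$, and $L_x$ are bounded and uniformly continuous. In particular, $J$ is bounded. Gronwall's inequality applied to Eq. (7) gives a common bound for $p$, and hence for $\dot p$. Since $\dot x$ is bounded too, there is a constant $M>0$, independent of the schedule, such that *every $H_f$ is $M$-Lipschitz*.

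In Lemma 4.1, the terms $O(\cdot)$ and $o(\cdot)$ are uniform: their bounds depend only on $\Phi$, $L$, $x_0$, and $T$.

**Lemma 4.1.** For every schedule $\xi$, mode $f$, and interval $I\subset[0,T]$ of length $\mu$,

$$J(\xi[f,I])-J(\xi)=\int_I(H_f-H)\,d\tau+o(\mu). \tag{8}$$

**Proof.** Let $y$ be the state of $\xi[f,I]$, let $z=y-x$, and let $\chi$ be the indicator function of $I$. Then $z(0)=0$ and

$$\dot z=F(y,\tau)-F(x,\tau)+\chi\,\big(f(y)-F(y,\tau)\big).$$

Hence $\|\dot z\|=O(\|z\|+\chi)$, and Gronwall's inequality gives $z=O(\mu)$ on $[0,T]$. Since the first derivatives are bounded and uniformly continuous on $B\times[0,T]$,

$$\dot z=F_x(x,\tau)z+\chi\,\big(f(x)-F(x,\tau)+O(\mu)\big)+o(\mu),$$

$$L(y,\tau)-L(x,\tau)=L_x(x,\tau)z+o(\mu).$$

Combining these with Eq. (7), we get

$$\frac{d}{d\tau}(p^\top z)+L(y,\tau)-L(x,\tau)=\chi\,\big(H_f-H+O(\mu)\big)+o(\mu).$$

Integrate over $[0,T]$. The first term contributes nothing, because $z(0)=0$ and $p(T)=0$. □

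**Lemma 4.2.** Let $\xi=(\sigma,s)$, where $s$ is a Kuhn-Tucker point of $P_\sigma$. Then $H$ is $M$-Lipschitz on $[0,T]$.

**Proof.** Between consecutive distinct switching times, $H$ equals one of the $M$-Lipschitz functions $H_f$. It therefore suffices to exclude a jump at a switching time $\tau\in(0,T)$.

Let $f$ and $g$ be the modes acting just before and just after $\tau$. For small $\varepsilon>0$, it is feasible to move all coordinates of $s$ that equal $\tau$ to $\tau+\varepsilon$, or all of them to $\tau-\varepsilon$. These moves produce $\xi[f,[\tau,\tau+\varepsilon)]$ and $\xi[g,[\tau-\varepsilon,\tau)]$. By Lemma 4.1, the corresponding directional derivatives of $J$ are $\pm(H_f(\tau)-H_g(\tau))$. Both are nonnegative, so $H_f(\tau)=H_g(\tau)$. □

We can now prove the main result.

**Theorem 4.1.** Let Assumption 3.1 hold, and let Algorithm 3.1 with Procedure 4.1 compute an infinite sequence $\{\xi_j\}$. Then

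$$\lim_{j\to\infty}D(\xi_j)=0$$

in each of the following cases:

(i) $\alpha<1/2$;

(ii) $\alpha\in(0,1)$ is arbitrary, and for some $\rho>0$ no $t_j$ lies in $(0,\rho)$;

(iii) $\alpha\in(0,1)$ is arbitrary, and Eq. (6) is used in place of Eq. (5).

**Proof.** Write $D_j=D(\xi_j)<0$ and $\mu=|I(t_j,\lambda)|\le2\lambda$. Let $d_j=H_{g_j}(t_j)-H(t_j)$, computed along $\xi_j$. By Lemma 4.2, the function $H_{g_j}-H$ is $2M$-Lipschitz, so it differs from $d_j$ by at most $2M\lambda$ on $I(t_j,\lambda)$. Eqs. (4) and (8) now give

$$|h(\lambda)-h(0)-\mu d_j|\le\mu\,\omega(\lambda), \tag{9}$$

where $\omega$ does not depend on $j$, and $\omega(\lambda)\to0$ as $\lambda\downarrow0$. Dividing by $2\lambda$ and letting $\lambda\downarrow0$ shows that $d_j=D_j$ if $0<t_j<T$, and $d_j=2D_j$ otherwise. In particular, $d_j\le D_j$.

Fix $\delta>0$. Put $\beta=1/2$ in case (i) and $\beta=1$ in the other cases, so that $\beta>\alpha$. Choose one trial step $\lambda$, independent of $j$, such that

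$$2M\lambda\le\delta,\qquad \omega(\lambda)\le(\beta-\alpha)\delta,$$

and, in case (ii), $\lambda\le\rho$. We claim that it passes the test whenever $D_j<-\delta$.

For such $j$ we have $\delta<|d_j|\le2M(T-t_j)$, because $H_{g_j}-H$ vanishes at $T$. Hence $t_j+\lambda<T$, and so $\mu=\lambda+\min\{\lambda,t_j\}$.

In cases (i) and (ii), it follows that $\mu d_j\le2\beta\lambda D_j$. In case (i) this holds because $\mu\ge\lambda$. In case (ii), either $\mu=2\lambda$, or else $t_j=0$, $\mu=\lambda$, and $d_j=2D_j$. Thus Eq. (9) yields

$$h(\lambda)-h(0)\le2\lambda\big(\beta D_j+(\beta-\alpha)\delta\big)\le2\alpha\lambda D_j.$$

In case (iii), Eq. (9) yields directly

$$h(\lambda)-h(0)\le\mu\big(D_j+(1-\alpha)\delta\big)\le\alpha\mu D_j.$$

This proves the claim, and therefore $\bar\lambda\ge\lambda$. The right-hand side of either test is nonincreasing in the step, and at $\lambda$ it is at most $-\alpha\lambda\delta$. Consequently

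$$J(\xi_{j+1})\le h(\bar\lambda)\le J(\xi_j)-\alpha\lambda\delta\qquad\text{whenever }D_j<-\delta.$$

The cost also decreases at all other iterations, so Proposition 2.1 completes the proof. □

**Remark 4.1.** The proof includes insertions at switching times and at end points, and it places no further condition on the sequencing constraints. Continuity of $L$ in time is inessential. It suffices that $L$ be measurable in time and continuously differentiable in $x$, with $L$ and $L_x$ bounded on bounded sets. In that case, dominated convergence applied to the modulus of continuity of $L_x(\cdot,\tau)$ on $B$ shows that the integrated remainder in Lemma 4.1 is still uniformly $o(\mu)$.

**Remark 4.2.** Theorem 4.1 of Ref. 1 is stated for Eq. (5) and all $\alpha\in(0,1)$, with no condition on $t_j$. The proof of its Lemma 4.6 assumes that the inserted interval has not reached $0$ or $T$. The right end is harmless, as we have just seen. However, if $t_j$ is small and positive, the interval stops growing to the left at $\lambda=t_j$. The slope of $h$ then changes from about $2D_j$ to about $D_j$, while Eq. (5) still demands an average slope of at most $2\alpha D_j$. This explains the threshold $\alpha=1/2$.

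## 5. Illustrative Example

The case omitted from Theorem 4.1 cannot be recovered by a better argument.

**Proposition 5.1.** For every $\alpha\in[1/2,1)$ and every sequence of trial steps, there is a problem with smooth data satisfying Assumption 3.1 on which some run of Algorithm 3.1, using Eq. (5), keeps $D(\xi_j)$ bounded away from zero.

**Proof.** A change of time scale rescales the trial steps and preserves Eq. (5), so we may assume that $\lambda(0)\le1/4$. Take $n=1$, $T=4$, $x_0=-3$, and the two constant modes $+1$ and $-1$, without sequencing constraints. Let $L=L(x)\ge-1$ be smooth, with

$$L(x)=-1\quad(x\le-2),\qquad L(x)=x^2\quad(x\ge-1).$$

*The schedules.* For $j\ge0$, put $a_j=1/(4j+5)$. Let $\sigma_j=(+1,-1,\dots,+1)$ alternate, with switching times

$$\tau_k=3+(2k-1)a_j,\qquad k=1,\dots,2j+2.$$

The state of this schedule $\xi_j=(\sigma_j,s_j)$ rises from $-3$ to $a_j$, passing through $0$ at time $3$. It then zigzags between $a_j$ and $-a_j$, ending at $a_j$. Therefore

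$$\int_3^4x\,d\tau=\frac{a_j^2}{2},\qquad J(\xi_j)=\int_{-3}^0L(v)\,dv+\frac{a_j^2}{3}. \tag{10}$$

The function $p=(a_j^2-L(x))\dot x$ vanishes at the switching times and at $T$, and satisfies $\dot p=-L'(x)$ in between. Hence it is the costate. By Lemma 4.1, $\partial J/\partial\tau_k=\pm2p(\tau_k)=0$, so $s_j$ is a Kuhn-Tucker point.

For the mode $f$ opposite to the active one, $H_f-H=2(L(x)-a_j^2)$. It follows that

$$D_j:=D(\xi_j)=-2(1+a_j^2)\in(-3,-2), \tag{11}$$

and this minimum is attained by $g_j=-1$ at every $t_j\in(0,1]$. Each such insertion turns $\sigma_j$ into $\sigma_{j+1}$. We choose

$$t_j=\big((a_j^2-a_{j+1}^2)/20\big)^2<1/8.$$

*The Armijo step.* For a trial step $\lambda$, the inserted interval lies in $[0,3/8]$ and has length $\mu=\lambda+\min\{\lambda,t_j\}\le3/8$. After this interval, the perturbed state is $x-2\mu$. Until the interval ends, both the perturbed state and $x-2\mu$ lie where $L=-1$. Hence

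$$h(\lambda)=\int_0^4L(x-2\mu)\,d\tau.$$

Split the integral at time $3$, and use Eq. (10) and $2\mu+a_j<1$. This gives

$$h(\lambda)-h(0)=\Big(-2\mu-\frac83\mu^3\Big)+\big(4\mu^2-2\mu a_j^2\big)\ge\mu D_j+3\mu^2. \tag{12}$$

The accepted step satisfies Eq. (5) with $\alpha\ge1/2$, so

$$(\bar\lambda+t_j)D_j+3\bar\lambda^2\le h(\bar\lambda)-h(0)\le\bar\lambda D_j.$$

By Eq. (11), this forces $\bar\lambda\le\sqrt{t_j}$. Since $\mu\le2\bar\lambda$, Eqs. (10)-(12) give

$$h(\bar\lambda)\ge J(\xi_j)-6\sqrt{t_j}>J(\xi_j)-\frac{a_j^2-a_{j+1}^2}{3}=J(\xi_{j+1}).$$

Thus $s_{j+1}$ is a Kuhn-Tucker point of $P_{\sigma_{j+1}}$ with lower cost than $C(\bar\lambda)$, and Procedure 4.1 may return it. So $\{\xi_j\}$ is a run of the algorithm, and $D(\xi_j)<-2$ for every $j$. □

**Remark 5.1.** The example uses two freedoms granted in Ref. 1. Any minimizer may be chosen in Eq. (3), and the subsequent steps need only descend to a Kuhn-Tucker point. It does not exclude convergence under a particular tie-breaking rule or a particular inner solver.

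## 6. Conclusions

Convergence of the mode-insertion algorithm follows from the increment formula for one needle variation and the continuity of $H$ at Kuhn-Tucker points. Neither fact involves the number of switching times. Under Assumption 3.1, they give the conclusion of Ref. 1 for every infinite run, except when $\alpha\ge1/2$ and positive insertion times accumulate at zero, where that conclusion can fail. Choosing $\alpha<1/2$, or using the test in Eq. (6), guarantees it for all infinite runs.
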